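# Nonparametric Kernel Estimators Without Regularity Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Many kernels between sets of image features are functions of $D_{\alpha,\beta}=\int p^\alpha q^\beta p$. Póczos, Xiong, Sutherland and Schneider gave a fixed-$k$ nearest neighbor estimator of this integral. It is asymptotically unbiased and $L_2$ consistent under conditions on the support and the densities. We show that a Rao–Blackwellized version needs none of these conditions for the Hellinger distance or for the Rényi and Tsallis divergences of any positive order other than one. It is $L_2$ consistent for every pair of probability measures with $D_{\alpha,\beta}<\infty$, whether or not they have densities. We also determine exactly for which $(\alpha,\beta)$ a consistent estimator exists, under any common $L^r$ and moment assumption on the densities. Whenever one exists, ours is consistent.

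## 1. Introduction

An image can be described by the set of its local feature vectors, and this set can be treated as a sample from an unknown distribution. Póczos et al. [13] classify images by estimating divergences between such distributions and passing the resulting kernels to an SVM. Their main theorems give the asymptotic unbiasedness and $L_2$ consistency of a $k$-nearest neighbor ($k$-NN) estimator of $D_{\alpha,\beta}$, with $k$ fixed.

These guarantees have restrictive hypotheses. The support of $p$ must be a finite union of bounded convex sets. Depending on the signs of the exponents, each density must be bounded, or uniformly continuous and bounded away from zero. The $L_2$ result also requires $D_{2\alpha,2\beta}<\infty$. Yet feature distributions may be sharply clustered, and normalized descriptors have no Lebesgue density at all.

In this paper we find out which hypotheses are needed. We measure both samples in one ball around each point, and correct the two counts with falling factorials. For this estimator we prove the following.

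* Suppose that $(\alpha,\beta)$ lies in
$$\mathcal U=\{\alpha+\beta=0,\ \beta<1\}\ \cup\ \{\beta\le 0\le\alpha+\beta\}.$$
Then $D_{\alpha,\beta}<\infty$ alone gives asymptotic unbiasedness and $L_2$ consistency. Every $k$ allowed in [13] works, and the two sample sizes may grow at unrelated speeds.
* Outside $\mathcal U$, no estimator of any kind is consistent for all densities with $D_{\alpha,\beta}<\infty$. This applies even to the linear kernel $\int pq$.
* For densities in $L^r$ with finite moments of order $\tau$, we find the exact set of exponents that admit a consistent estimator. The same estimator covers this set for every $r$ and $\tau$.

Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 gives the estimator and the theorems. Section 5 contains two examples, and Section 6 concludes. Complete proofs are in the supplementary material.

## 2. Related Work

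The closest results are those of Póczos et al. [13], which extend [12]. Ryu et al. [14] proved $L_2$ consistency of fixed-$k$ estimators for a wider family of functionals, under regularity conditions on both densities. Bulinski and Dimitrov [2] treated the KL divergence under integrability conditions on local maximal and minimal averages. On $\mathcal U$, by contrast, we assume only that the target is finite.

Krishnamurthy et al. [8], Singh and Póczos [15], and Berrett and Samworth [1] obtained convergence rates or efficiency for smooth densities. Holzmann and Meister [5] require smoothness only of the density ratio, which must be bounded above and below. Their conclusions are quantitative, whereas our aim is to identify where consistency is possible.

Using a common ball is not our idea. Kraskov et al. [7] did so for mutual information, and Wang et al. [16] proposed the larger of the two neighbor distances as a radius for KL estimation. Noshad et al. [10] estimate divergences from counts in pooled neighborhoods, with $k\to\infty$. To our knowledge, the estimator (3) below and its exact mean identity (Lemma 7) are new for $\beta\ne0$.

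When $\beta=0$, our estimator is essentially that of Leonenko et al. [9], and our moment threshold reduces to that of Penrose and Yukich [11]. Jiao et al. [6] previously applied maximal inequalities for general measures to $k$-NN entropy estimation.

Our impossibility proof combines two classical devices. One is randomization below the resolution of the sample, as in Devroye and Györfi [4]. The other is a diagonal construction, related to the category arguments of Dembo and Peres [3].

## 3. Formal Problem Setting

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be independent i.i.d. samples from Borel probability measures $P$ and $Q$ on $\mathbb R^d$. Fix $\alpha,\beta\in\mathbb R$ and put
$$\gamma=1+\alpha+\beta .$$
If $\gamma\ne1$, we assume that $P,Q$ have Lebesgue densities $p,q$. If $\gamma=1$, the measures are arbitrary, and $p,q$ are densities with respect to any dominating measure, such as $P+Q$. The target is
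$$D=D_{\alpha,\beta}=\int\Phi_0\,dP\in[0,\infty],\qquad \Phi_0=p^\alpha q^\beta . \tag{1}$$
Here $0^\beta$ equals $0$, $1$ or $\infty$ according as $\beta>0$, $\beta=0$ or $\beta<0$.

We assume that $P$ and $Q$ give zero mass to every sphere, so distance ties have probability zero. This is automatic for Lebesgue densities. When $\gamma=1$, it can always be arranged by appending an independent uniform coordinate to each observation. Indeed, a line meets a sphere in at most two points, and the extra coordinate does not change $D$.

### 3.1. Kernels and Their Exponents

The Rényi and Tsallis divergences of order $a>0$, $a\ne1$, are functions of $D_{a-1,1-a}$. The Hellinger and Bhattacharyya distances correspond to $a=1/2$. All of these have $\gamma=1$ and $\beta<1$. The linear and polynomial kernels use $D_{0,1}=\int pq$, which has $\gamma=2$.

## 4. Nonparametric Kernel Estimation

Fix a positive integer $k>\max(\alpha,\beta)$, and let $n>k$ and $m\ge k$. Write $\rho_k(i)$ and $\nu_k(i)$ for the distances from $X_i$ to its $k$th nearest neighbor among the other $X$'s and among the $Y$'s. With $\bar c$ the volume of the unit ball, the estimator of [13] is
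$$\widehat D=\frac{\bar c^{-\alpha-\beta}\,\Gamma(k)^2}{\Gamma(k-\alpha)\Gamma(k-\beta)}\cdot\frac1n\sum_{i=1}^n\frac{\rho_k(i)^{-d\alpha}\,\nu_k(i)^{-d\beta}}{(n-1)^\alpha m^\beta}. \tag{2}$$

Let $B_i$ be the open ball around $X_i$ of radius $R_i=\max(\rho_k(i),\nu_k(i))$, and let $|B_i|$ be its volume. Let $N_i$ count the other $X$'s in $B_i$, and let $M_i$ count the $Y$'s in $B_i$. Both counts are at least $k-1$. Writing $[x]_\alpha=\Gamma(x+1)/\Gamma(x+1-\alpha)$, we define
$$\widetilde D=\frac1n\sum_{i=1}^n\xi_i,\qquad \xi_i=\frac{[N_i]_\alpha\,[M_i]_\beta}{[n-1]_\alpha\,[m]_\beta}\,|B_i|^{-\alpha-\beta}. \tag{3}$$

Two conventions complete the definition. If $\beta=0$, we ignore the $Y$'s and take $R_i=\rho_k(i)$. If $\gamma<1$, we set $\xi_i=0$ whenever $R_i>1$.

When both densities are constant on $B_i$, the expression for $\xi_i$ in (3) is, up to normalization, the conditional expectation of the summand of (2) given the ball and its counts. In this sense (3) is a Rao–Blackwellization of (2). When $\gamma=1$, it involves neither volumes nor the dimension.

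**Theorem 1 (Asymptotic unbiasedness).** *Let $k>\max(\alpha,\beta)$, and assume one of the following.*

* *(a) $\gamma=1$, $\beta<1$ and $D<\infty$. The measures $P,Q$ are otherwise arbitrary.*
* *(b) $\gamma>1$, $\beta\le0$ and $D<\infty$.*
* *(c) $\gamma>1$, $\alpha>-1$, $\beta>0$ and $p,q\in L^\gamma$.*
* *(d) $\gamma<1$, $\alpha>-1$, $\beta\ge0$, and $P,Q$ have finite moments of some order $\tau>d(1-\gamma)/\gamma$.*
* *(e) The support of $P$ is a finite union of compact convex sets with nonempty interiors. Both densities are bounded. On that support $p$ is bounded away from zero, and so is $q$ if $\beta<0$.*

*Then $D<\infty$ and*
$$\lim_{n,m\to\infty}\mathbb E|\widetilde D-D|=0.$$
*In particular, $\mathbb E\widetilde D\to D$.*

*Furthermore, if $\gamma\ge1$ and $D=\infty$, then $\widetilde D\to\infty$ in probability. If $\gamma=1$ and $P=Q$, then $\mathbb E\widetilde D=D=1$ at every sample size.*

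Cases (a) and (b) make up $\mathcal U$. For Rényi orders below one, $D\le1$, so nothing is assumed. Case (e) covers regular densities for arbitrary exponents, using two-sided bounds in place of the sign-dependent conditions of [13].

Convergence in $L_2$ needs no further assumption on the distributions.

**Theorem 2 ($L_2$ consistency).** *Let $k\ge2$, $k>2\alpha+1$ and $k>2\beta$. In each of the cases (a)–(e),*
$$\lim_{n,m\to\infty}\mathbb E\big[(\widetilde D-D)^2\big]=0 .$$

### 4.1. The Limits of Consistent Estimation

For $r\in[1,\infty]$ and $\tau\in[0,\infty]$, let $\mathcal F_{r,\tau}$ be the set of pairs of Lebesgue densities that lie in $L^r$, have finite moments of order $\tau$, and satisfy $D<\infty$. The value $\tau=\infty$ stands for bounded supports, and then $d/(d+\tau)=0$. Thus $\mathcal F_{1,0}$ contains every pair of densities with $D<\infty$.

**Theorem 3 (Exact range of consistency).** *The following are equivalent.*

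1. *Some sequence of estimators $T_n(X_{1:n},Y_{1:n})$ converges in probability to $D$ for every pair in $\mathcal F_{r,\tau}$.*
2. *We have $\alpha>-1$, and*
$$\big(\beta\le0,\ \gamma\ge1\big)\quad\text{or}\quad\big(\beta\ge0,\ 1\le\gamma\le r\big)\quad\text{or}\quad\Big(\beta\ge0,\ \tfrac d{d+\tau}<\gamma<1\Big).$$
3. *For $k$ as in Theorem 2, $\widetilde D$ is $L_2$ consistent for every pair in $\mathcal F_{r,\tau}$.*

For $r=1$ and $\tau=0$, condition 2 describes exactly $\mathcal U$. For the linear kernel, it says that a consistent estimator exists if and only if $r\ge2$. The negative statement concerns pointwise consistency: each estimator fails on some fixed pair of densities.

### 4.2. Consistency of the Gram Matrix

Consider finitely many images with arbitrary feature distributions. Use a Gaussian kernel built from a Rényi, Tsallis, Hellinger or Bhattacharyya divergence. Clip $\widetilde D$ to $[0,1]$ for orders below one, and to $[1,\infty]$ for orders above one. Each kernel value is a bounded continuous function on that range, so Theorem 1 makes the estimated Gram matrix converge in $L_2$.

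Symmetrization and projection onto the positive semi-definite cone do not increase Frobenius distances. The matrix given to the SVM therefore converges to the symmetrized and projected true matrix, with no assumption on the images. For orders below two, $k=1$ suffices.

## 5. Examples

### 5.1. Separated Clusters

The change from (2) to (3) is needed: the original estimator can fail even when the two distributions coincide.

**Proposition 4.** *Let $\beta=-\alpha\ne0$ and $k>|\alpha|$. There is a bounded density $p=q$ for which $\widehat D$ is not bounded in probability along $n=m$.*

*Proof.* For $j\ge1$, spread mass $2^{-j}$ uniformly on the cube $4^{j^2}e_1+[0,1]^d$. Take $n=m=2^j$. The numbers of $X$'s and $Y$'s in cube $j$ converge in law to independent Poisson(1) variables.

If $\alpha>0$, consider the event that these numbers are $k+1$ and $0$. If $\alpha<0$, consider the event that they are $1$ and $k$. Either event has positive limiting probability. On it, one summand of (2) gives $\widehat D\ge c\,2^{-j}4^{j^2d|\alpha|}$, which tends to infinity. ∎

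For the same density, $\widetilde D$ is consistent and exactly unbiased.

### 5.2. An Infinite Second Moment

On $(0,1)$, let $p=1$ and $q(x)=\frac32\sqrt x$, and take $(\alpha,\beta)=(1,-1)$. Then $D=4/3$, but $D_{2\alpha,2\beta}=\infty$. The oracle average $n^{-1}\sum_i p(X_i)/q(X_i)$ therefore has infinite mean squared error for every $n$. By Theorem 2, $\widetilde D$ with $k=4$ is nevertheless $L_2$ consistent.

## 6. Discussion and Conclusion

We have shown that a fixed number of neighbors suffices to estimate the Rényi-type kernels of [13] between arbitrary distributions. The reason is that each summand of (3) is a function of ball probabilities and volume, multiplied by a weight of mean exactly one. A maximal inequality then does the work of the regularity assumptions.

On the classes $\mathcal F_{r,\tau}$, no method is consistent for a larger set of exponents. Our results do not give convergence rates, and we have not tested the estimator on image data.

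## A. Supplementary Material

Constants $c,C>0$ may change from line to line, but never depend on $n$ or $m$. Limits are taken along an arbitrary sequence with $n,m\to\infty$. When $\beta=0$, all factors and conditions involving the $Y$'s are omitted.

For an open ball $B$ centered in $\operatorname{supp}P$, define
$$\Phi(B)=P(B)^\alpha Q(B)^\beta|B|^{-\alpha-\beta},$$
except that $\Phi(B)=0$ if $\gamma<1$ and the radius exceeds one. Let $\Phi^*(x)=\sup_{t>0}\Phi(B(x,t))$. Then, almost surely,
$$\xi_i=Z_i\,\Phi(B_i),\qquad Z_i=\frac{[N_i]_\alpha[M_i]_\beta}{[n-1]_\alpha[m]_\beta\,P(B_i)^\alpha Q(B_i)^\beta}. \tag{4}$$
We study $\Phi$ in A.1 and the weights $Z_i$ in A.2.

### A.1. Maximal Inequalities

We use the following consequences of the Besicovitch covering theorem [17, Corollary 2.14 and Theorem 2.19].

**Lemma 5 (Besicovitch).** *Let $\mu,\omega$ be Radon measures on $\mathbb R^d$, and put $\mathcal M_\mu\omega(x)=\sup_t\omega(B(x,t))/\mu(B(x,t))$.*

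1. *For locally $\mu$-integrable $f$, the $\mu$-average of $f$ over $B(x,t)$ tends to $f(x)$ as $t\to0$, for $\mu$-almost every $x$.*
2. *For $\lambda>0$, we have $\mu\{\mathcal M_\mu\omega>\lambda\}\le C_d\,\omega(\mathbb R^d)/\lambda$.*
3. *For $s>1$ and $f\ge0$, we have $\|\mathcal M_\mu(f\mu)\|_{L^s(\mu)}\le C_{d,s}\|f\|_{L^s(\mu)}$.*

Integrating the tail bound $\min\{\mu(E),C_d\,\omega(\mathbb R^d)/\lambda\}$ gives Kolmogorov's inequality
$$\int_E(\mathcal M_\mu\omega)^\theta d\mu\le C_{d,\theta}\,\mu(E)^{1-\theta}\,\omega(\mathbb R^d)^\theta,\qquad 0\le\theta<1. \tag{5}$$
Part 1, applied to Lebesgue measure if $\gamma\ne1$ and to $P+Q$ if $\gamma=1$, gives
$$\lim_{t\to0}\Phi(B(x,t))=\Phi_0(x)\quad\text{for $P$-almost every }x. \tag{6}$$
In particular, $\Phi_0\le\Phi^*$ holds $P$-almost everywhere.

**Lemma 6.** *In each of the cases (a)–(e), $\int\Phi^*dP<\infty$ and $\sup_BP(B)\Phi(B)<\infty$.*

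*Proof.* Write $G=P+Q$.

*Case (a) with $0\le\beta<1$.* Here $\Phi^*=(\mathcal M_PQ)^\beta$, which is integrable by (5). Also $P(B)\Phi(B)=P(B)^{1-\beta}Q(B)^\beta\le1$.

*Case (a) with $\beta<0$, and case (b).* Now $\alpha>0$ and $\theta=-\beta/\alpha\in[0,1]$. Let $\sigma=Q$ if $\gamma=1$, and $\sigma=q^\theta dx$ otherwise. Since $D<\infty$, the measure $P$ has a density $f$ with respect to $\sigma$. It satisfies $f^\alpha=\Phi_0$ almost everywhere under $P$, so $\int f^{1+\alpha}d\sigma=D$.

Hölder's inequality gives $\sigma(B)\le Q(B)^\theta|B|^{1-\theta}$. Hence
$$\Phi(B)=\left(\frac{P(B)}{Q(B)^\theta|B|^{1-\theta}}\right)^\alpha\le\left(\frac{P(B)}{\sigma(B)}\right)^\alpha .$$
By Hölder's inequality and Lemma 5 with $s=1+\alpha$,
$$\int\Phi^*dP\le\int f\,(\mathcal M_\sigma P)^\alpha d\sigma\le CD .$$
Jensen's inequality gives $P(B)\Phi(B)\le P(B)^{1+\alpha}\sigma(B)^{-\alpha}\le D$.

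*Case (c).* Let $g=p+q$, $g_B=G(B)/|B|$ and $g^*(x)=\sup_tg_{B(x,t)}$. Then $P(B)\Phi(B)\le|B|g_B^\gamma\le\int g^\gamma$. By Hölder's inequality and Lemma 5,
$$\int g\,(g^*)^{\gamma-1}\le C\int g^\gamma<\infty. \tag{7}$$
If $\alpha\ge0$, then $\Phi^*\le(g^*)^{\gamma-1}$, and we are done.

If $-1<\alpha<0$, then $\Phi(B)\le(G(B)/P(B))^{-\alpha}g_B^{\gamma-1}$. For $j\in\mathbb Z$, let $O_j$ be the union of all open balls with $g_B>2^j$. Sorting balls by the $j$ for which $2^j<g_B\le2^{j+1}$, we get
$$\Phi^*\le\sum_j2^{(j+1)(\gamma-1)}\,1_{O_j}\,\big(\mathcal M_P(G|_{O_j})\big)^{-\alpha}.$$
By (5) and $P\le G$, this gives $\int\Phi^*dP\le C\sum_j2^{j(\gamma-1)}G(O_j)$.

A ball of radius $t$ containing $x$ lies in $B(x,2t)$, so $O_j\subset\{2^dg^*>2^j\}$. Since $\gamma>1$, it follows that $\sum_j2^{j(\gamma-1)}1_{O_j}\le C(g^*)^{\gamma-1}$. Now apply (7).

*Case (d).* Here $-1<\alpha<0$ and $0<\gamma<1$, and only radii at most one matter. Thus $P(B)\Phi(B)\le|B|^{1-\gamma}\le C$.

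For $z\in\mathbb Z^d$, let $I_z=z+[0,1)^d$, and let $I_z^*$ be the concentric cube of side three. Suppose $P(I_z)>0$, and define
$$\omega_z(E)=\frac{G(E\cap I_z^*)}{G(I_z^*)}+|E\cap I_z^*| .$$
This measure has total mass $1+3^d$. Since $\beta+(1-\gamma)=-\alpha$, balls centered in $I_z$ satisfy $\Phi(B)\le G(I_z^*)^\beta(\omega_z(B)/P(B))^{-\alpha}$. By (5),
$$\int_{I_z}\Phi^*dP\le C\,G(I_z^*)^\beta P(I_z)^{1+\alpha}\le C\,G(I_z^*)^\gamma .$$
Hölder's inequality gives
$$\sum_zG(I_z^*)^\gamma\le\Big(\sum_z(1+|z|)^\tau G(I_z^*)\Big)^\gamma\Big(\sum_z(1+|z|)^{-\tau\gamma/(1-\gamma)}\Big)^{1-\gamma}.$$
Both sums on the right are finite by the assumption on $\tau$.

*Case (e).* By convexity, $|B\cap\operatorname{supp}P|\ge c|B|$ for balls of radius at most one centered in the support. For these balls, $c\le P(B)/|B|\le C$ and $(Q(B)/|B|)^\beta\le C$. Larger balls matter only if $\gamma\ge1$. They satisfy $c\le P(B)\le1$, $Q(B)^\beta\le C$ and $|B|^{1-\gamma}\le C$. So $\Phi$ is bounded. ∎

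### A.2. The Weights

Write $\mathbb E_x$ for expectation with $X_1$ fixed at $x$. Write $\mathbb E_{x,x'}$ when $X_2$ is also fixed at $x'\ne x$.

**Lemma 7 (Exact mean).** *For every $x$, every $P,Q$ and all sample sizes, $\mathbb E_xZ_1=1$.*

*Proof.* The $k$th smallest of $l$ independent uniform variables has the Beta$(k,l+1-k)$ law. Its moment of order $-\alpha$ is therefore $[l]_\alpha/[k-1]_\alpha$.

Spheres are null, so the variables $P(B(x,|X_j-x|))$, $j\ge2$, are independent and uniform. The same holds for $Q(B(x,|Y_j-x|))$. Put $\rho=\rho_k(1)$, $\nu=\nu_k(1)$, $U=P(B(x,\rho))$ and $U'=Q(B(x,\nu))$. Then $U$ and $U'$ are independent $k$th order statistics, so
$$W=\frac{[k-1]_\alpha[k-1]_\beta}{[n-1]_\alpha[m]_\beta}\,U^{-\alpha}(U')^{-\beta}$$
has mean one. If $\beta=0$, then $Z_1=W$, and we are done.

Otherwise, condition on the $Y$'s and on the set of indices $j\ge2$ with $X_j\in B(x,\nu)$. This determines whether $\rho<\nu$. On that event, $B_1=B(x,\nu)$, $M_1=k-1$ and $U'=Q(B_1)$. The $N_1$ points in $B_1$ are conditionally i.i.d. with law $P(\cdot\mid B_1)$. Hence $U/P(B_1)$ is the $k$th smallest of $N_1$ uniforms, and the conditional expectation of $W$ is $Z_1$.

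Thus $\mathbb E_x[W;\rho<\nu]=\mathbb E_x[Z_1;\rho<\nu]$. Exchanging the roles of the samples gives the same identity on $\{\nu<\rho\}$. Adding the two proves the lemma. ∎

**Lemma 8 (Moments).** *There are $\varepsilon,C>0$, depending only on $k,\alpha,\beta$, such that*
$$\mathbb E_xZ_1^{1+\varepsilon}\le C,\qquad \mathbb E_xZ_1^{-\varepsilon}\le C. \tag{8}$$
*If $k$ is as in Theorem 2, they can be chosen so that also*
$$\mathbb E_{x,x'}Z_1^{2+\varepsilon}\le C,\qquad \mathbb E_x\frac{Z_1^2}{nP(B_1)}\le C. \tag{9}$$

*Proof.* Let $U_{(1)}<\dots<U_{(l)}$ be uniform order statistics, with $U_{(l+1)}=1$. For $1\le h\le l$, put
$$S_h=\max_{h\le j\le l}\frac j{lU_{(j)}},\qquad S'=\max_{1\le j\le l+1}\frac{lU_{(j)}}j .$$
For $t\ge2e$, union bounds and the binomial Chernoff bound give
$$\Pr(S_h>t)\le\sum_{j=h}^l\binom lj\Big(\frac j{lt}\Big)^j\le2(e/t)^h,\qquad \Pr(S'>t)\le\sum_{j\ge1}e^{-tj/8}.$$
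So, uniformly in $l$, the variable $S_h$ has bounded moments of every positive order below $h$, and $S'$ has bounded moments of every positive order.

Let $F=(N_1+1)/(nP(B_1))$ and $F'=(M_1+1)/(mQ(B_1))$. Let $j$ be the number of points $X_2,\dots,X_n$ in the closure of $B_1$. Then $j\ge k$ and $|j-N_1|\le1$. For the $n-1$ uniforms in the proof of Lemma 7, we have $U_{(j)}\le P(B_1)\le U_{(j+1)}$. Therefore
$$c/S'\le F\le CS_k .$$
The same bounds hold for $F'$, with an independent pair $(S_k,S')$ built from the $Y$'s. Consequently, $\mathbb E_x[F^s(F')^{s'}]$ is bounded for any fixed real $s,s'<k$.

If $k\ge2$ and $X_2$ is also fixed, count only $X_3,\dots,X_n$. Then $j\ge k-1$ and $|j-N_1|\le1$. The same argument bounds $\mathbb E_{x,x'}[F^s(F')^{s'}]$ for $s<k-1$ and $s'<k$.

For integers $l\ge k-1$, the ratio $[l]_\alpha/(l+1)^\alpha$ lies between positive constants, and likewise for $\beta$. So $Z_1$ is within constant factors of $F^\alpha(F')^\beta$. Since also $1/(nP(B_1))\le F$, all four bounds follow. ∎

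**Lemma 9 (Weighted law of large numbers).** *Let $g\in L^1(P)$. If $\beta\ne0$, assume that $g=0$ at $P$-almost every point outside $\operatorname{supp}Q$. Then $n^{-1}\sum_iZ_ig(X_i)\to\int g\,dP$ in $L_1$.*

*Proof.* By Lemma 7, $\mathbb E|Z_1g(X_1)|=\int|g|\,dP$. By truncation we may therefore assume that $g$ is bounded. For $H\ge1$, (8) gives
$$\mathbb E_x[Z_1-Z_1\wedge H]\le CH^{-\varepsilon}. \tag{10}$$

Fix distinct $x_1,x_2\in\operatorname{supp}P\cap\operatorname{supp}Q$, and disjoint open balls $A_1,A_2$ centered at them. Condition on $X_1=x_1$ and $X_2=x_2$. Let $n_l$ and $m_l$ count the remaining $X$'s and the $Y$'s in $A_l$.

With probability tending to one, all four counts are at least $k$. In that case $B_l\subset A_l$ and $Z_l=\Lambda_lZ_l'$, where
$$\Lambda_l=\frac{[n_l]_\alpha[m_l]_\beta}{[n-1]_\alpha[m]_\beta\,P(A_l)^\alpha Q(A_l)^\beta}.$$
Here $Z_l'$ is the weight (4) at $x_l$, computed for $n_l$ other points from $P(\cdot\mid A_l)$ and $m_l$ points from $Q(\cdot\mid A_l)$. By the ordinary law of large numbers, $\Lambda_l\to1$ in probability.

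Given the four counts, $Z_1'$ and $Z_2'$ are independent, and Lemmas 7–8 apply to each. The conditional mean of $Z_l\wedge H$ thus lies between $\Lambda_l-C\Lambda_l^{1+\varepsilon}H^{-\varepsilon}$ and $\Lambda_l$. The truncated variables are bounded, so
$$\limsup\big|\mathbb E_{x_1,x_2}[(Z_1\wedge H-1)(Z_2\wedge H-1)]\big|\le CH^{-2\varepsilon}.$$
We integrate this bound over $x_1,x_2$, using Fatou's lemma for bounded functions and the fact that $P$ has no atoms. The diagonal terms contribute $O(H^2/n)$, so
$$\limsup\mathbb E\Big[\Big(\frac1n\sum_i(Z_i\wedge H-1)\,g(X_i)\Big)^2\Big]\le CH^{-2\varepsilon}.$$
Combine this with (10) and the law of large numbers for $g(X_i)$, and let $H\to\infty$. ∎

### A.3. Proof of Theorems 1–2

**The local limit.** Suppose that $\gamma\ge1$ or $D<\infty$. We claim that, for $P$-almost every $x$ and given $X_1=x$,
$$\Phi(B_1)\to\Phi_0(x)\quad\text{in probability in }[0,\infty]. \tag{11}$$
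We may take $x\in\operatorname{supp}P$. If $\beta=0$ or $x\in\operatorname{supp}Q$, then $R_1\to0$ in probability, and (6) applies.

Otherwise, $R_1$ tends in probability to the positive distance from $x$ to $\operatorname{supp}Q$. Then $Q(B_1)\to0$ because spheres are null, while $P(B_1)$ and $|B_1|$ have positive finite limits. For $\beta>0$, this gives $\Phi(B_1)\to0=\Phi_0(x)$. For $\beta<0$ and $\gamma\ge1$, it gives $\Phi(B_1)\to\infty=\Phi_0(x)$. For $\beta<0$ and $D<\infty$, such points $x$ form a $P$-null set. This proves (11).

**Proof of Theorem 1.** In cases (a)–(e), Lemma 6 gives $D\le\int\Phi^*dP<\infty$. For almost every $x$, the variable $Z_1|\Phi(B_1)-\Phi_0(x)|$ is at most $Z_1\Phi^*(x)$. By (8) and (11), it is uniformly integrable and tends to zero in probability. Its conditional mean therefore tends to zero, and is at most $\Phi^*(x)$ by Lemma 7. Dominated convergence gives
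$$\mathbb E\Big|\widetilde D-\frac1n\sum_iZ_i\Phi_0(X_i)\Big|\to0 .$$
Lemma 9 with $g=\Phi_0$ now proves $\mathbb E|\widetilde D-D|\to0$.

Next let $\gamma\ge1$ and $D=\infty$, and put $E=\{\Phi_0=\infty\}$. If $P(E)=0$, the preceding argument applies with $\Phi\wedge H$ in place of $\Phi$. It shows that
$$\widetilde D\ge\frac1n\sum_iZ_i\,(\Phi(B_i)\wedge H)\ \longrightarrow\ \int(\Phi_0\wedge H)\,dP$$
in probability. The limit is arbitrarily large for large $H$.

If $P(E)>0$, then (11) and the negative moment in (8) give $\xi_1\to\infty$ in probability, given $X_1=x$, for almost every $x\in E$. For each $H$, the fraction of indices with $X_i\in E$ and $\xi_i>H$ therefore tends to $P(E)$ in $L_1$. Hence $\widetilde D\ge HP(E)/2$ with probability tending to one.

Finally, if $\gamma=1$ and $P=Q$, then $\Phi\equiv1$, and Lemma 7 gives $\mathbb E\widetilde D=1$. ∎

**Proof of Theorem 2.** We first control the diagonal terms. By the second assertion of Lemma 6,
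$$\frac{\xi_1^2}n=\frac{Z_1^2}{nP(B_1)}\cdot P(B_1)\Phi(B_1)\cdot\Phi(B_1)\le C\,\frac{Z_1^2}{nP(B_1)}\,\Phi^*(X_1).$$
Also $\xi_1^2\le Z_1^2\Phi^*(X_1)^2$. Thus (9) gives
$$\frac1n\,\mathbb E_x\xi_1^2\le C\min\{\Phi^*(x),\ \Phi^*(x)^2/n\}.$$
By dominated convergence, $n^{-1}\mathbb E\xi_1^2\to0$.

Let $\Delta_H$ be the part of the average (3) that comes from indices with $Z_i>H$ or $\Phi^*(X_i)>H$. Then $\widetilde D\le H^2+\Delta_H$. By (9) and the Cauchy–Schwarz inequality,
$$\mathbb E_{x,x'}[Z_1Z_2]\le C,\qquad \mathbb E_{x,x'}[Z_1Z_2;\,Z_1>H]\le CH^{-\varepsilon/2}.$$
Expanding the square and using $\int\Phi^*dP<\infty$, we obtain
$$\mathbb E\Delta_H^2\le\frac1n\,\mathbb E\xi_1^2+CH^{-\varepsilon/2}+C\int_{\{\Phi^*>H\}}\Phi^*dP .$$
For any $\delta>0$,
$$\|\widetilde D-D\|_2\le\delta+(H^2+D)\Pr(|\widetilde D-D|>\delta)^{1/2}+\|\Delta_H\|_2 .$$
The middle term tends to zero by Theorem 1. Let $n,m\to\infty$, then $H\to\infty$ and $\delta\to0$. ∎

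### A.4. Proof of Theorem 3

Condition 2 places every pair of $\mathcal F_{r,\tau}$ in one of the cases (a)–(d), since $L^1\cap L^r\subset L^\gamma$ for $1\le\gamma\le r$. So 2 implies 3, and clearly 3 implies 1.

Suppose that condition 2 fails and that $T_n$ is consistent on $\mathcal F_{r,\tau}$. At least one of the following holds:

* (I) $\alpha<-1$, or both $\beta<0$ and $\gamma<1$;
* (II) $\alpha>-1$, $\beta>0$ and $\gamma>r$;
* (III) $\alpha>-1$, $\beta\ge0$, $\gamma<1$ and $\gamma\le d/(d+\tau)$;
* (IV) $\alpha=-1$ and $\beta\ge0$.

In every case, $\beta\le0$ implies $\gamma<1$. We treat (I)–(III) first. The plan is to add small pieces of mass that raise $D$ by one. After the estimator has detected a piece, we remove most of its effect at a scale the sample cannot resolve.

**Step 1: patches.** Let $I_0=[-1,0)^d$. For a pair $h=(u,v)$ of nonnegative functions vanishing on $I_0$, define its value and size by
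$$V(h)=\int_{\{u>0\}}u^{1+\alpha}v^\beta,\qquad \|h\|=\|u+v\|_r+\int(1+|x|)^\tau(u+v).$$
If $\tau=\infty$, the weight $(1+|x|)^\tau$ is replaced by one. When $\|h\|<1$, let $\bar h$ be the pair of densities obtained by spreading the missing masses uniformly on $I_0$. Choose $\delta_0\in(0,1)$ so that, if $\|h\|\le\delta_0$, the contribution of $I_0$ to $D(\bar h)$ is within $1/8$ of one.

A *patch* is such a pair consisting of step functions on finitely many boxes. There are patches of value one and arbitrarily small size:

* In case (I) with $\beta<0$, take a cube $I$ and set $u=\eta1_I$, $v=(\eta^{1+\alpha}|I|)^{-1/\beta}1_I$. With $\alpha<-1$, set $v=\eta1_I$, $u=(\eta^\beta|I|)^{-1/(1+\alpha)}1_I$. First take $\eta$ small, then $|I|$.
* In case (II), take $u=v=|I|^{-1/\gamma}1_I$. Its size tends to zero with $|I|$, because $\gamma>r\ge1$.
* In case (III), we have $\gamma>0$ and hence $\tau<\infty$. Choose $L$ distinct nonnegative integers $l$, and set
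$$u=v=L^{-1/\gamma}\sum_l2^{-ld/\gamma}\,1_{[2^l,2^{l+1})^d}.$$
Since $d+\tau\le d/\gamma$, the weighted mass is at most $CL^{1-1/\gamma}$. The supremum is at most $L^{-1/\gamma}$. So the size tends to zero as $L\to\infty$.

For the $j$th patch we take $I\subset[2^{-j},2^{1-j})^d$ in cases (I)–(II), and previously unused integers $l$ in case (III). The patches then occupy disjoint sets. If $\tau=\infty$, they all lie in $[0,1]^d$.

**Step 2: hiding a patch.** Let $h$ be a patch of value one, and let $\lambda\ge2$ be an integer. Partition the set it occupies into boxes of diameter at most one on which $h$ is constant. Cut each box into $\lambda$ equal slabs, and choose one slab uniformly at random, independently for each box.

Put the box's $u$-mass uniformly on the chosen slab. Put its $v$-mass uniformly on the same slab if $\beta\le0$, and on the cyclically next slab if $\beta>0$. The resulting random patch $h'$ has the same masses as $h$, and satisfies
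$$\mathbb Eh'=h,\qquad\|h'\|\le C_\tau\lambda\|h\|,\qquad V(h')=\begin{cases}0,&\beta>0,\\ \lambda^{\gamma-1},&\beta\le0,\end{cases}$$
where $C_\tau\ge1$ depends only on $\tau$. Thus $V(h')$ is arbitrarily small for large $\lambda$.

**Step 3: the recursion.** Start with $s_0=0$ and $n_0=1$. At stage $j$, choose $\lambda_j$ so that Step 2 leaves a value of at most $2^{-j-3}$. Then choose a patch $h_j$ of value one with
$$C_\tau\lambda_j\|h_j\|\le2^{-j}\min\{\delta_0,\ 1/(16n_{j-1})\}. \tag{12}$$
The pair $f_j=\overline{s_{j-1}+h_j}$ belongs to $\mathcal F_{r,\tau}$ and has $D(f_j)\ge15/8$. By consistency, there is $n_j>n_{j-1}$ with
$$\Pr\nolimits_{f_j}(T_{n_j}>3/2)\ge7/8 .$$

Apply Step 2 to $h_j$. Take the boxes so small that, under $f_j$, the probability that two of the $2n_j$ observations share a box is at most $1/8$.

Consider a configuration in which no two observations share a box. Average its joint density under $\overline{s_{j-1}+h_j'}$ over the slab choices. The choices are independent and $\mathbb Eh_j'=h_j$, so the result is its joint density under $f_j$. Hence some realization of $h_j'$ gives the event $\{T_{n_j}>3/2\}$ probability at least $3/4$. Fix this realization, and set $s_j=s_{j-1}+h_j'$.

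**Step 4: the limit.** Let $f=\overline{\sum_jh_j'}$. The patches are disjoint, so
$$D(f)\le\frac98+\sum_{j\ge1}2^{-j-3}=\frac54 .$$
Together with (12), this shows that $f\in\mathcal F_{r,\tau}$.

By (12), each density of $f$ is within total variation distance $1/(16n_j)$ of the corresponding density of $\overline{s_j}$. The laws of the $2n_j$ observations therefore differ by at most $1/8$. Thus $\Pr_f(T_{n_j}>3/2)\ge5/8$ for every $j$, which contradicts consistency at $f$.

**Case (IV).** Keep $q$ uniform on $J=[0,1)^d$, and apply the construction to $p$ alone. Use $u_j=\eta_j1_J$ and $\lambda_j=2^{j+3}$, with $\eta_j>0$ small enough for (12). Every resulting pair satisfies
$$D=c_0+|\{p>0\}\cap J|,$$
where $c_0=1$ if $\beta=0$ and $c_0=0$ otherwise. Thus $D(f_j)=c_0+1$, whereas $D(f)\le c_0+\sum_j\lambda_j^{-1}=c_0+1/8$.

The averaging and total variation arguments of Steps 3–4 did not use disjointness. They give the same contradiction with the threshold $c_0+1/2$ in place of $3/2$. ∎
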